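# Gaussian statistics of few-body observables in ground states without a spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** General results on the distribution of a macroscopic observable $A$ in the ground state of an $N$-spin Hamiltonian $H$ assume a spectral gap or fast decay of correlations. We show that a generic choice of couplings can replace both. First, let $H$ and $A$ be arbitrary few-body operators. For all fields $h\in[-1,1]$ outside an $N$-dependent set of arbitrarily small measure, the ground states of $H+hA$ obey the Chernoff–Hoeffding inequality, and the law of $(A-\langle A\rangle)/\sqrt N$ approaches a mixture of centred Gaussians. Second, suppose that the response to $A$ is bounded and that there is no phase coexistence. We then determine the moment generating function asymptotically for every $\tau\to0$. This gives the central limit theorem and, when the variance is extensive, the exact Gaussian exponent for all deviations $\sqrt N\ll x\ll N$. Third, on tori of any dimension, we add an arbitrarily weak random translation-invariant perturbation, with rapidly decaying terms of all ranges. These limit laws then hold in probability for the sum of translates of every local observable.

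## 1. Introduction

Take a product state of $N$ spins and a sum $A$ of bounded single-site operators. The probability of finding $A$ at least $x$ above its mean obeys the Chernoff–Hoeffding inequality

$$\big\langle\Pi^A_{\ge\langle A\rangle+x}\big\rangle\le e^{-x^2/(CN)}.\tag{1}$$

When the variance is of order $N$, the distribution is also Gaussian on the scale $\sqrt N$, and the Gaussian gives the correct exponent for all $\sqrt N\ll x\ll N$.

Kuwahara [1] extended (1) to noncommuting few-body observables in product states, with a logarithmic loss in the absence of a lattice. He asked which more general states can be treated. He singled out gapped ground states, for which Ref. [2] gives the weaker tail $e^{-x/\sqrt{CN}}$ and suggests Gaussian statistics. Many important ground states, such as those of metals, superfluids and antiferromagnets, are not even gapped. We therefore ask: *what makes the fluctuations of a ground state Gaussian, and how often does it happen?*

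Our answer uses two thermodynamic conditions. The first is a quadratic bound on the response of the ground energy to the field $A$. It holds at most values of the field, for every Hamiltonian (Lemma 2). By itself it implies (1), and it forces every limit law to be a mixture of centred Gaussians (Theorems 1 and 2). The second condition is the absence of phase coexistence. Together, the two give the exact Gaussian law for all $x\ll N$ (Theorem 3). Both are generic among translation-invariant interactions with terms of all ranges (Theorem 4).

Let us compare this with earlier work. Gaussian concentration is known for shallow circuits and injective matrix product states [3], and for certain Gibbs states [4]. Weaker tails follow from a finite correlation length [5], and large deviation principles hold for Gibbs and finitely correlated states of chains [6]. Quantum central limit theorems [7, 8] rest on independence or clustering. The recent version by Cramer et al. [9] needs correlations that decay faster than $r^{-2D}$ in dimension $D$. We assume no spatial decay, and Theorems 1–3 involve no geometry. We know of no earlier central limit theorem or moderate deviation principle for ground states in this generality.

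Several ingredients have precedents. Finite susceptibility gives a central limit theorem for classical ferromagnets [10], and a similar spectral condition does so for reversible Markov chains [11]. It also bounds ground-state variances [12]. Our proof of Theorem 1 is an operator version of an argument of Guillin, Léonard, Wang and Wu [13], and that of Theorem 2 uses Stein's method [14]. The generic absence of coexistence is a classical consequence of convexity [15].

The main difficulty is that the system cannot be cut into nearly independent blocks. We work in frequency instead. Bounded response leaves $A$ with little spectral weight at low frequency. The rest splits into raising and lowering parts, built from commutators with $H$. The lowering part nearly annihilates the ground state, and its commutator with the raising part is a macroscopic variable. Thus $A$ resembles the position of an oscillator in its vacuum. The hard step is to keep this description accurate for exponentially rare events. We do so with a monotone flow and the subharmonicity of a limiting generating function.

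Section 2 fixes the setting. Section 3 states the Chernoff inequality and Section 4 the limit theorems. All proofs are in Section 5, and Section 6 concludes.

## 2. Notation and general setup

We consider $N$ finite-dimensional spins. Operators come with a decomposition $O=\sum_Xo_X$ over nonempty sets of spins, and

$$\|O\|_\kappa:=\max_i\sum_{X\ni i}e^{\kappa|X|}\|o_X\|.$$

Then $\|O\|\le N\|O\|_0$. We fix $\kappa,g>0$ and put $\lambda:=4g/\kappa$.

**Definition 1 (few-body).** A Hermitian operator $O$ is few-body if $\|O\|_\kappa\le g$.

This includes the $k$-local, $g_0$-extensive operators of Ref. [1], with $g=g_0e^{\kappa k}$.

Let $H$ and $A$ be few-body, and let $E(s)$ be the lowest eigenvalue of $H+sA$. Let $\Omega$ be any normalized ground state of $H$, with expectation $\langle\cdot\rangle$. For a unit vector $\varphi$, put $\mathcal E_\varphi:=\langle H\rangle_\varphi-E(0)$. We write $\Pi^A_{\ge x}$ for the spectral projector of $A$ on $[x,\infty)$, and

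$$Y:=\frac{A-\langle A\rangle}{\sqrt N},\qquad \sigma_N^2:=\langle Y^2\rangle,\qquad M(\tau):=\log\big\langle e^{\tau(A-\langle A\rangle)}\big\rangle .$$

**Definition 2 ($K$-regular).** The pair $(H,A)$ is $K$-regular if

$$E(s)\ge E(0)+s\langle A\rangle-KNs^2\qquad\text{for all }s\in\mathbb R.\tag{2}$$

By the variational principle and optimization over $s$, this is equivalent to

$$|\langle A\rangle_\varphi-\langle A\rangle|\le2\sqrt{KN\mathcal E_\varphi}\qquad\text{for all unit vectors }\varphi.\tag{3}$$

In particular, all ground states then have the same $\langle A\rangle$.

A *nested commutator* is an iterated commutator of at least two factors, each equal to $H$ or $A$. For sequences of systems with $N\to\infty$, its form is kept fixed, as are $g$, $\kappa$ and $K$.

**Definition 3 (single-phase).** A sequence of systems is single-phase if $\langle W\rangle_\varphi-\langle W\rangle=o(N)$ for every nested commutator $W$ and every sequence of unit vectors with $\mathcal E_\varphi=o(N)$.

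### 2.1 Preliminaries

The first lemma is a standard estimate (compare [1, 16]). Here $\mathrm{ad}_BO=[B,O]$.

**Lemma 1.** If $0\le\kappa_1<\kappa_2$ and $\|B_j\|_{\kappa_2}\le g'$ for all $j$, then

$$\|\mathrm{ad}_{B_m}\cdots\mathrm{ad}_{B_1}O\|_{\kappa_1}\le m!\Big(\frac{4g'}{\kappa_2-\kappa_1}\Big)^m\|O\|_{\kappa_2}.$$

For few-body operators, this gives

$$\|\mathrm{ad}_{B_m}\cdots\mathrm{ad}_{B_1}O\|\le m!\,\lambda^mgN.\tag{4}$$

With the Jacobi identity, it also shows that each nested commutator has $\|W\|_{\kappa/2}$ bounded independently of $N$. This lemma is the only use of the tensor product structure in Theorems 1–3. Those theorems therefore hold equally for even operators of lattice fermions.

**Lemma 2.** Let $H$ and $A$ be Hermitian with $\|A\|\le gN$. The set of $h\in\mathbb R$ for which $(H+hA,A)$ is not $K$-regular has Lebesgue measure at most $2g/K$.

Let $\mu$ be the spectral measure of $H-E(0)$ in the vector $Y\Omega$. Its total mass is $\sigma_N^2$. Put $b:=1/(2\lambda)$. From now on, $C$ denotes constants that depend only on $g$, $\kappa$ and $K$, unless stated otherwise.

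**Lemma 3.** For odd $m$,

$$2\int\omega^m d\mu=\langle[Y,\mathrm{ad}_H^mY]\rangle\le(m+1)!\,\lambda^{m+1}g.\tag{5}$$

If $(H,A)$ is $K$-regular, then $\mu(\{0\})=0$ and

$$\int\frac{d\mu}\omega\le K,\qquad\int\Big(\frac1\omega+1+\omega\Big)e^{b\omega}d\mu\le C.\tag{6}$$

## 3. Upper bound on the moment generating function

**Theorem 1.** Let $(H,A)$ be a $K$-regular pair of few-body operators. In every ground state,

$$M(\tau)\le C_KN\tau^2\quad\text{for all }\tau\in\mathbb R,\qquad C_K:=\lambda\max\{\sqrt{gK},2g\}.$$

Markov's inequality then gives (1) with the constant $4C_K$, and likewise for the lower tail. Taking $K=2g/\delta$ in Lemma 2, we obtain a statement about every Hamiltonian.

**Corollary 1.** Let $H$ and $A$ be Hermitian with $\|H\|_\kappa+\|A\|_\kappa\le g$, and let $0<\delta\le1$. For all $h\in[-1,1]$ outside a set of measure at most $\delta$, every ground state of $H+hA$ satisfies

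$$\big\langle\Pi^A_{\ge\langle A\rangle+x}\big\rangle\le\exp\Big(-\frac{\sqrt\delta\,x^2}{8g\lambda N}\Big)\qquad\text{for all }x\ge0.$$

Some fields must be excluded, since the Ising ferromagnet at $h=0$ has a GHZ ground state. For particular systems, regularity can be checked without varying the field. We give two examples.

*Stable gaps.* Suppose that $H+sA$ is few-body and has a unique ground state with gap at least $\Delta$, for all $|s|\le s_0$. Second-order perturbation theory and (5) give

$$-E''(s)/N=2\int\omega^{-1}d\mu\le2\Delta^{-2}\int\omega\,d\mu\le2g\lambda^2/\Delta^2,$$

where $\mu$ refers to $H+sA$. For $|s|>s_0$ we use $\|A\|\le gN$. Hence (2) holds with $K=\max\{g\lambda^2/\Delta^2,\,2g/s_0\}$. The question of Ref. [1] thus has a positive answer whenever the gap survives a small field $A$.

*The Heisenberg antiferromagnet.* Let $H=\sum_{\langle xy\rangle}\mathbf S_x\cdot\mathbf S_y$ on a $D$-dimensional torus of even side $L\ge4$. Gaussian domination [17] states that, for any real function $f$, adding

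$$\sum_{\langle xy\rangle}\Big[(f_x+f_y)(S^3_x+S^3_y)+\tfrac12(f_x+f_y)^2\Big]$$

does not lower the ground energy. Take $A=\sum_x\cos(\mathbf k\cdot x)S^3_x$ for a wave vector $\mathbf k$ of the torus with $\gamma:=2\sum_j(1+\cos k_j)>0$. The choice $f_x=s\cos(\mathbf k\cdot x)/\gamma$ gives $E(s)\ge E(0)-Ns^2/(2\gamma)$. So $\langle A\rangle=0$ and $(H,A)$ is $1/(2\gamma)$-regular. Theorem 1, and the first part of Theorem 2 below, therefore apply to this model whenever $\gamma$ stays bounded below.

## 4. The Gaussian law

### 4.1 General few-body Hamiltonians

A *Gaussian mixture* is the law of $\sqrt v\,Z$, where $Z$ is standard normal and $v\ge0$ is an independent random variable.

**Theorem 2.** Consider $K$-regular pairs of few-body operators with $N\to\infty$, and arbitrary ground states. Every weak limit point of the laws of $Y$ is a Gaussian mixture. If in addition $\|(W-\langle W\rangle)\Omega\|=o(N)$ for every nested commutator $W$, then $\langle e^{itY}\rangle-e^{-\sigma_N^2t^2/2}\to0$ for all real $t$.

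The laws are tight by Theorem 1. Lemma 2 and an argument by contradiction therefore give a uniform version.

**Corollary 2.** For each $\epsilon>0$ there is $N_0(\epsilon,g,\kappa)$ with the following property. Let $N\ge N_0$, and let $H$ and $A$ be Hermitian with $\|H\|_\kappa+\|A\|_\kappa\le g$. For all $h\in[-1,1]$ outside a set of measure at most $\epsilon$, the law of $Y$ in every ground state of $H+hA$ is within Lévy distance $\epsilon$ of a Gaussian mixture.

Mixtures cannot be avoided at this level of generality. Take $n$ cells, each with a control qubit (Pauli operator $z_j$) and two further qubits $j'$ and $j''$. Put

$$T_j^\alpha=\frac{1+z_j}2\,\sigma^\alpha_{j'}+\frac{1-z_j}2\,\frac{\sigma^\alpha_{j'}+\sigma^\alpha_{j''}}2,\qquad H=-\sum_jz_jz_{j+1}+\sum_jT_j^x,\qquad A=\sum_jT_j^z.$$

For $H+hA$, each cell has ground energy $-\sqrt{1+h^2}$ for either value of $z_j$, so every field is regular. The variance of $A$ per cell is $1/(1+h^2)$ when all $z_j=1$, and half of this when all $z_j=-1$. A superposition of these two ground states gives a proper mixture.

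Excluding such coexistence leads to our main result.

**Theorem 3.** Consider a single-phase sequence of $K$-regular pairs of few-body operators. For every sequence $0\ne\tau_N\to0$,

$$\frac{M(\tau_N)}{N\tau_N^2}-\frac{\sigma_N^2}2\longrightarrow0.\tag{7}$$

Consequently, if $\sigma_N^2\to\sigma^2$, the law of $Y$ converges to the centred Gaussian of variance $\sigma^2$. If also $\sigma>0$, then

$$\log\big\langle\Pi^A_{\ge\langle A\rangle+x_N}\big\rangle=-(1+o(1))\frac{x_N^2}{2\sigma^2N}\qquad\text{whenever }\sqrt N\ll x_N\ll N.\tag{8}$$

### 4.2 Finite dimensional lattices

Consider identical spins on the torus $(\mathbb Z/L\mathbb Z)^D$, with $N=L^D$. Let a compact group $G$ act on each spin by a fixed unitary representation. The group may be trivial. It is included so that the theorem also covers perturbations that preserve a continuous symmetry.

Let $\mathcal O$ be the real space of finitely supported, $G$-invariant Hermitian operators on $\mathbb Z^D$. For $o\in\mathcal O$, let $\Sigma_Lo$ be the sum of its translates on the torus. We set $\Sigma_Lo=0$ if the support does not fit in a cube of side $L$.

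Choose a sequence $o_1,o_2,\dots$ spanning $\mathcal O$, with $o_j$ supported on $X_j$. Choose compact intervals $I_j$ of positive length such that

$$\sum_j|X_j|\,e^{\kappa|X_j|}\|o_j\|\max_{u\in I_j}|u|<\infty .$$

Let the couplings $h_j$ be independent and uniform on $I_j$, and define

$$H=\sum_jh_j\,\Sigma_Lo_j.$$

The couplings do not depend on $L$, and $H$ is translation invariant. The ensemble can be an arbitrarily weak perturbation of any given $G$-invariant, translation-invariant, finite-range model. Ground states are chosen in any measurable way.

**Theorem 4.** In this ensemble, let $a\in\mathcal O$ and $A=\Sigma_La$.

1. For each $\delta>0$ there is $C_\delta$ such that, for every large $L$, with probability at least $1-\delta$ we have $M(\tau)\le C_\delta N\tau^2$ for all $\tau$.
2. There is an almost surely finite $\sigma^2(h)$ such that $\sigma_N^2\to\sigma^2(h)$ in probability. The limit (7) and the central limit theorem hold in probability, and so does (8) on the event $\sigma(h)>0$. Almost surely, $\sigma(h)>0$ if and only if $\lim_L\langle[A,[H,A]]\rangle/N>0$.
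3. Let $a_1,\dots,a_m\in\mathcal O$, with normalized fluctuations $Y_1,\dots,Y_m$. Then, in probability,

$$\big\langle e^{iY_1}\cdots e^{iY_m}\big\rangle-\exp\Big(-\frac12\sum_j\langle Y_j^2\rangle-\sum_{j<l}\langle Y_jY_l\rangle\Big)\longrightarrow0 .$$

Part 3 says that the fluctuations jointly become a quasi-free Bose field in the sense of Ref. [7].

## 5. Proof of results

### 5.1 Proof of Lemmas 1–3

*Lemma 1.* The commutator $[B,O]$ is the sum of $[b_X,o_{X'}]$ over intersecting pairs. Each term is supported on $X\cup X'$, and a given spin of $X\cup X'$ lies in $X$ or in $X'$. Summing over the other set and using $|X|\le e^{\delta|X|}/(e\delta)$ gives

$$\|[B,O]\|_{\kappa_1}\le\frac4{e\delta}\|B\|_{\kappa_1+\delta}\|O\|_{\kappa_1+\delta}.$$

Apply this $m$ times with $\delta=(\kappa_2-\kappa_1)/m$, and use $(m/e)^m\le m!$. $\square$

*Lemma 2.* The function $E$ is concave with slopes in $[-gN,gN]$. Hence $\mathfrak m:=-E''$ is a positive measure of mass at most $2gN$. Call $h$ bad if it lies in an open interval $I$ with $\mathfrak m(I)>2KN|I|$.

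A compact set of bad points is covered by finitely many such intervals. We can discard intervals until no point lies in more than two. The compact set thus has measure at most $2\cdot2gN/(2KN)=2g/K$, and so does the open set of all bad points.

If $h$ is not bad, then $E$ is differentiable at $h$, and $E'(h)=\langle A\rangle$ in every ground state of $H+hA$. Moreover $|E'(h+s)-E'(h)|\le2KN|s|$ for almost all $s$. Integration gives (2). $\square$

*Lemma 3.* The identity in (5) follows from $(\mathrm{ad}_H^mY)\Omega=(H-E(0))^mY\Omega$, and the bound follows from (4). Summing the Taylor series gives $\int\omega\cosh(b\omega)d\mu\le C$.

Under (3), $Y$ has zero expectation in every ground state. Its compression to the ground space therefore vanishes, so $\mu(\{0\})=0$. Put $\chi=\int\omega^{-1}d\mu$ and take $\varphi\propto\Omega+u(H-E(0))^{-1}Y\Omega$. As $u\to0$,

$$\langle Y\rangle_\varphi=2u\chi+O(u^2),\qquad\mathcal E_\varphi=u^2\chi+O(u^3).$$

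Then (3) gives $\chi\le K$. The remaining bound follows by treating $\omega\le1$ and $\omega>1$ separately. $\square$

### 5.2 Proof of Theorem 1

Let $|\tau|\le1/\lambda$ and $\psi\propto e^{\tau A/2}\Omega$. Then $e^{\tau A/2}He^{-\tau A/2}\psi=E(0)\psi$. Take the inner product with $\psi$ and keep the real part. The odd commutators are anti-Hermitian and drop out, so (4) gives

$$\mathcal E_\psi=-\sum_{m=2,4,\dots}\frac{(\tau/2)^m}{m!}\langle\mathrm{ad}_A^mH\rangle_\psi\le\frac13gN\lambda^2\tau^2 .$$

Since $M'(\tau)=\langle A\rangle_\psi-\langle A\rangle$, inequality (3) yields $|M'(\tau)|\le2\lambda\sqrt{gK}\,N|\tau|$. Integrating proves the claim for $|\tau|\le1/\lambda$. For larger $|\tau|$, use $M(\tau)\le2gN|\tau|\le2g\lambda N\tau^2$. $\square$

### 5.3 Polynomial filters

In Sections 5.3–5.5 we subtract constants so that $E(0)=\langle A\rangle=0$. This changes no commutator. For a complex polynomial $q(\omega)$, define

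$$A_q:=q(\mathrm{ad}_H)A,\qquad q^*(\omega):=\overline{q(-\omega)}\quad(\omega\in\mathbb R).$$

Then $A_q^\dagger=A_{q^*}$, $A_q\Omega=q(H)A\Omega$ and $[H,A_q]=A_{\omega q}$. It follows that

$$c(q,r):=\frac{\langle[A_q,A_r]\rangle}N=\int\big(q(-\omega)r(\omega)-r(-\omega)q(\omega)\big)\,d\mu.\tag{9}$$

We use a weak and a strong norm,

$$\|q\|_{\rm w}:=\sup_{\omega\in\mathbb R}|q(\omega)|e^{-b|\omega|/2},\qquad\|q\|_{\rm s}:=\sup_{\omega\in\mathbb R}|q(\omega)|e^{-b|\omega|/4}.$$

They satisfy $\|q\|_{\rm w}+\|\omega q\|_{\rm w}\le C\|q\|_{\rm s}$. By (6), we also have $|c(q,r)|\le C\|q\|_{\rm w}\|r\|_{\rm w}$.

Let $\mathcal B$ be the Banach space of continuous functions with $q(\omega)e^{-b|\omega|/4}\to0$ at infinity, with norm $\|\cdot\|_{\rm s}$. Polynomials are dense in $\mathcal B$. Indeed, a functional that annihilates them is a complex measure with an exponential moment and with all moments zero. Its Fourier transform is analytic in a strip and vanishes to all orders at the origin, so the measure is zero.

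In particular, the function

$$s_\delta(\omega):=\max\{-1,\min\{1,\omega/\delta\}\}$$

is a limit in $\mathcal B$ of real odd polynomials. By (6), $\mu((0,\delta])\le K\delta$. For every polynomial $p$, therefore,

$$\int|1-p|^2d\mu\le2K\delta+C\|p-s_\delta\|_{\rm s}^2.\tag{10}$$

### 5.4 Proof of Theorem 2

Fix $0<\epsilon<1$. By (10), there is a real odd polynomial $p$, independent of $N$, with $\int(1-p)^2d\mu\le\epsilon^2$. Put

$$B:=A_p/\sqrt N,\qquad V:=\tfrac12[Y,B].$$

Then $B$ is anti-Hermitian, $V$ is Hermitian, and

$$\|(Y-B)\Omega\|\le\epsilon.\tag{11}$$

By Lemma 1, $\|V\|$ is bounded uniformly in $N$, while $[V,Y]$ and $[V,B]$ have norm $O(N^{-1/2})$. Let $f$ be smooth. Cut it off outside a fixed interval containing the spectra of $V$, and write $f(V)$ as a Fourier integral. This shows that $f(V)$ commutes with $Y$, $B$ and $e^{itY}$ up to $O(N^{-1/2})$ in norm. All errors below are uniform for bounded $t$ and $u$, with $\epsilon$ fixed.

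*A Stein identity.* For any operator $W$, inequality (11) and $B^\dagger=-B$ give

$$|\langle YW+WY\rangle-\langle[W,B]\rangle|\le2\epsilon\|W\|.$$

Take $W=f(V)e^{itY}$ with $|f|\le1$. We have

$$[e^{itY},B]=2i\int_0^te^{iuY}Ve^{i(t-u)Y}du=2itVe^{itY}+o(1).$$

Therefore

$$\big|\big\langle f(V)(Y-itV)e^{itY}\big\rangle\big|\le\epsilon+o(1).\tag{12}$$

*$V$ is almost nonnegative.* We have

$$(Y-B)^\dagger(Y-B)=Y^2+B^\dagger B-2V\ge-2V.$$

Apply this to $f(V)\Omega$, where $0\le f\le1$ is smooth, equals one on $(-\infty,-\epsilon]$ and vanishes on $[0,\infty)$. By (11), $-2\langle f(V)^2V\rangle\le\epsilon^2+o(1)$. The negative part of $V$ thus satisfies $\langle V_-\rangle\le2\epsilon+o(1)$.

Define the smooth positive functions

$$w(v)=\tfrac12\big(v+\sqrt{v^2+\epsilon^2}\big),\qquad\alpha(v)=\big((w(v)-v)^2+\epsilon^2\big)^{1/4}.$$

Since $\alpha(v)^2\le v_-+3\epsilon/2$, we have $\langle\alpha(V)^2\rangle\le4\epsilon+o(1)$. For smooth $f$ with $|f|\le1$, write $f(v)(w(v)-v)=\alpha(v)\tilde\alpha(v)$, where $\tilde\alpha$ is smooth and $|\tilde\alpha|\le\alpha$. Commuting $\tilde\alpha(V)$ to the right and using the Cauchy–Schwarz inequality gives

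$$\big|\big\langle f(V)(w(V)-V)e^{itY}\big\rangle\big|\le4\epsilon+o(1).\tag{13}$$

*Interpolation.* For $0\le u\le t$, put $f_u=e^{-(t^2-u^2)w/2}$ and $\Psi(u)=\langle f_u(V)e^{iuY}\rangle$. Then

$$\Psi'(u)=u\big\langle f_u(V)(w(V)-V)e^{iuY}\big\rangle+i\big\langle f_u(V)(Y-iuV)e^{iuY}\big\rangle .$$

Integrate using (12) and (13). Negative $t$ follows by complex conjugation, and we obtain

$$\big|\langle e^{itY}\rangle-\langle e^{-t^2w(V)/2}\rangle\big|\le\epsilon(2t^2+|t|)+o(1).\tag{14}$$

Since $\epsilon$ is arbitrary, any limiting characteristic function is a pointwise limit of functions $\int e^{-t^2v/2}dP_n(v)$, where the $P_n$ are probability measures on $[0,\infty)$. For $t\ne0$ it equals $\int e^{-t^2v/2}dP(v)$, where $P$ is a vague limit point of the $P_n$. Continuity at $t=0$ shows that $P$ has mass one. This proves the first claim.

Under the additional hypothesis, $\|(V-\langle V\rangle)\Omega\|\to0$. By (9), $\langle V\rangle=\int p\,d\mu=\sigma_N^2+O(\epsilon)$. Inserting this in (14) and letting $\epsilon\to0$ proves the second claim. $\square$

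### 5.5 Proof of Theorem 3

It suffices to show that every subsequence has a further subsequence on which (7) holds. Throughout, $o(1)$ is uniform over polynomials of bounded degree with bounded coefficients.

**Step 1: response to filtered observables.** We claim that, for unit vectors with $\mathcal E_\varphi=o(N)$,

$$|\langle A_q\rangle_\varphi|\le\big(C\|q\|_{\rm w}+o(1)\big)\sqrt{N\mathcal E_\varphi}.\tag{15}$$

The constant $C$ does not depend on the degree of $q$.

Splitting $A_q$ into Hermitian parts, we may assume $q=q^*$. Write $q=q(0)+\omega r$, so that $r^*=-r$. The term $q(0)A$ is covered by (3). If $\mathcal E_\varphi=0$, then $\langle A_{\omega r}\rangle_\varphi=\langle[H,A_r]\rangle_\varphi=0$, so suppose $\mathcal E_\varphi>0$.

For real $u$, the operator $e^{uA_r}$ is unitary. Taylor's formula and Lemma 1 give

$$0\le\langle e^{-uA_r}He^{uA_r}\rangle_\varphi=\mathcal E_\varphi+u\langle A_{\omega r}\rangle_\varphi+\frac{u^2}2\langle[A_{\omega r},A_r]\rangle_\varphi+O(|u|^3N),$$

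where the last constant may depend on $r$. By the single-phase assumption, (9) and (6),

$$\frac{\langle[A_{\omega r},A_r]\rangle_\varphi}N=2\int\frac{|q(\omega)-q(0)|^2}\omega\,d\mu+o(1)\le C\|q\|_{\rm w}^2+o(1).$$

Fix $\epsilon>0$ and take $u=\pm\sqrt{\mathcal E_\varphi/N}\,/(\|q\|_{\rm w}+\epsilon)$. This gives

$$|\langle A_{\omega r}\rangle_\varphi|\le\big(C\|q\|_{\rm w}+\epsilon+o(1)\big)\sqrt{N\mathcal E_\varphi}.$$

Since $\epsilon$ is arbitrary, (15) follows.

**Step 2: a generating function on the space of filters.** Put $\tau=\tau_N/2$. Let $\psi_q$ be the normalization of $e^{\tau A_q}\Omega$, and define

$$F_N(q):=\frac{\log\|e^{\tau A_q}\Omega\|}{N\tau^2},\qquad R_N(q):=\frac{\mathcal E_{\psi_q}}{N\tau^2}\ge0.$$

Then $F_N(1)=2M(\tau_N)/(N\tau_N^2)$, so we must show that $F_N(1)-\sigma_N^2\to0$.

Let $\partial_r$ denote the real derivative in the direction $r$. Up to multiples of the identity, $A_q$ and $A_r$ have bounded $\|\cdot\|_{\kappa/2}$ norms. Duhamel's formula and Lemma 1 therefore give $\partial_re^{\tau A_q}=Je^{\tau A_q}$, where

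$$J=\tau\int_0^1e^{v\tau\,\mathrm{ad}_{A_q}}A_r\,dv=\tau A_r+\frac{\tau^2}2[A_q,A_r]+O(|\tau|^3N).$$

Hence $\partial_rF_N(q)=\mathrm{Re}\langle J\rangle_{\psi_q}/(N\tau^2)$.

For $r=\omega q$, the derivative of $e^{\tau A_q}$ is $[H,e^{\tau A_q}]$. Since $H\Omega=0$, this means that $J\psi_q=H\psi_q$. We obtain the exact identity

$$\partial_{\omega q}F_N(q)=R_N(q).\tag{16}$$

We also obtain $\mathcal E_{\psi_q}\le\|J\|=O(|\tau|N)=o(N)$. Both Step 1 and the single-phase assumption thus apply to $\psi_q$. The latter gives

$$\partial_rF_N(q)=\frac{\mathrm{Re}\langle A_r\rangle_{\psi_q}}{N\tau}+\frac12\mathrm{Re}\,c(q,r)+o(1),\tag{17}$$

and (15) then gives

$$|\partial_rF_N(q)|\le\big(C\|r\|_{\rm w}+o(1)\big)\sqrt{R_N(q)}+\tfrac12|c(q,r)|+o(1).\tag{18}$$

Put $r=\omega q$ in (18), use (16), and solve the resulting quadratic inequality. This yields $R_N(q)\le C\|\omega q\|_{\rm w}\|q\|_{\rm s}+o(1)$. Substituting back into (18) gives

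$$|\partial_rF_N(q)|\le C\|q\|_{\rm s}\|r\|_{\rm w}+o(1).\tag{19}$$

We can also integrate (18) along the ray from $0$ to $q$. There $F_N(0)=0$ and $c(uq,q)=0$, so

$$|F_N(q)|\le C\|q\|_{\rm s}^{3/2}\|\omega q\|_{\rm w}^{1/2}+o(1).\tag{20}$$

**Step 3: the limit and its two properties.** By (19), the Arzelà–Ascoli theorem and a diagonal argument, we can pass to a subsequence on which $F_N\to F$ locally uniformly in each finite-dimensional space of polynomials. We may also assume that $\sigma_N^2\to\sigma^2$. The limit satisfies

$$|F(q)-F(q')|\le C(\|q\|_{\rm s}+\|q'\|_{\rm s})\|q-q'\|_{\rm s}.\tag{21}$$

It therefore extends to $\mathcal B$, where (20), without the error term, and (21) remain valid.

*(a) For each $q\in\mathcal B$, the function $z\mapsto F(zq)$ is subharmonic on $\mathbb C$.*

For polynomial $q$, the function $z\mapsto\log\|e^{z\tau A_q}\Omega\|$ is the logarithm of the norm of an analytic vector function, so it is subharmonic. Subharmonicity survives both locally uniform limits, first in $N$ and then in $q$.

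*(b) If $q$ is bounded and continuous and vanishes for large positive $\omega$, then $F(q)\le F(e^{U\omega}q)$ for all $U\ge0$.*

The path $q_u=e^{u\omega}q$, $0\le u\le U$, is continuously differentiable in $\mathcal B$, with $\dot q_u=\omega q_u$. Approximate $q_0$ by a polynomial and $\dot q_u$ by a piecewise linear path of polynomials, and integrate. This produces a $C^1$ path $p_u$ of polynomials of bounded degree with

$$\|p_u-q_u\|_{\rm s}+\|\dot p_u-\dot q_u\|_{\rm s}\le\epsilon .$$

In particular $\|\dot p_u-\omega p_u\|_{\rm w}\le C\epsilon$. By (16) and (19),

$$\frac d{du}F_N(p_u)=R_N(p_u)+\partial_{\dot p_u-\omega p_u}F_N(p_u)\ge-C(\|q_u\|_{\rm s}+\epsilon)\epsilon-o(1).$$

Integrate over $u$, let $N\to\infty$, and then let $\epsilon\to0$. This proves (b).

**Step 4: the lowering part contributes nothing.** For $0<\delta\le1$, put $k_\delta=1-s_\delta$. This filter equals $2$ for $\omega\le-\delta$ and vanishes for $\omega\ge\delta$. The function $\tilde k=e^{\omega/\delta}k_\delta$ satisfies $|\tilde k|\le2$ and $|\omega\tilde k|\le\delta$. By (b) and (20),

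$$F(zk_\delta)\le F(z\tilde k)\le C_1\sqrt\delta\qquad\text{for }|z|=1,$$

with $C_1$ independent of $\delta$.

The function $\theta\mapsto C_1\sqrt\delta-F(e^{i\theta}k_\delta)$ is therefore nonnegative. By (a) and $F(0)=0$, its mean over the circle is at most $C_1\sqrt\delta$. By (21), its Lipschitz constant is bounded independently of $\delta$. A nonnegative function with these two properties is everywhere at most $C\delta^{1/4}$. Hence

$$|F(k_\delta)|\le C\delta^{1/4}.\tag{22}$$

**Step 5: removing the filter.** For a real odd polynomial $p$, the operator $A_p$ is anti-Hermitian. The first term in (17) thus vanishes in the direction $p$. Since $c(1-up,p)=2\int p\,d\mu$, integration over $0\le u\le1$ gives

$$F_N(1)=F_N(1-p)+\int p\,d\mu+o(1).$$

Let $N\to\infty$ and then $p\to s_\delta$. By (10) and (22), $|F(1)-\sigma^2|\le C\delta^{1/4}$. Letting $\delta\to0$ proves (7).

**Step 6: consequences.** With $\tau_N=t/\sqrt N$, the limit (7) gives $\langle e^{tY}\rangle\to e^{\sigma^2t^2/2}$ for all real $t$. This implies the central limit theorem. With $\tau_N=\theta x_N/N$, it gives

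$$\frac N{x_N^2}\,M\Big(\frac{\theta x_N}N\Big)\longrightarrow\frac{\sigma^2\theta^2}2\qquad\text{for every }\theta\in\mathbb R .$$

The limit is finite and differentiable. By the Gärtner–Ellis theorem [18], $(A-\langle A\rangle)/x_N$ satisfies a large deviation principle with speed $x_N^2/N$ and rate function $y^2/(2\sigma^2)$. This gives (8). $\square$

### 5.6 Proof of Theorem 4

Write $O_j=\Sigma_Lo_j$. Since $\|O_j\|_\kappa\le|X_j|e^{\kappa|X_j|}\|o_j\|$, both $H$ and $A$ are few-body, with a constant $g$ independent of $h$ and $L$.

*Regularity.* For large $L$, we have $A=\sum_jc_jO_j$ with finitely many fixed nonzero coefficients. Condition on all couplings except $h_j$. By Lemma 2, the pair $(H,O_j)$ fails to be $K$-regular with probability at most $2\|o_j\|/(K|I_j|)$. If none of the relevant pairs fails, then (3) shows that $(H,A)$ is $(\sum_j|c_j|)^2K$-regular. After renaming $K$, we have

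$$\mathbb P\big((H,A)\text{ is not }K\text{-regular}\big)\le C'/K,\tag{23}$$

where $C'$ depends only on $a$ and the ensemble. Theorem 1 now proves part 1.

*Absence of coexistence.* The ground energy per site has a limit $\mathsf e(h)$ as $L\to\infty$. For finitely many couplings this follows by cutting the torus into cubes. The general case follows because the terms with $j>n$ have total norm at most $\epsilon_nN$, where $\epsilon_n\to0$ uniformly in $L$.

The function $\mathsf e$ is concave in each $h_j$. By Fubini's theorem, all its partial derivatives exist for almost every $h$. Fix such an $h$, and take unit vectors with $\mathcal E_\varphi=o(N)$. Using them as trial states for $H+sO_j$, with small $s$ of both signs, we find

$$\langle O_j\rangle_\varphi/N\longrightarrow\partial\mathsf e/\partial h_j.$$

Let $W$ be a nested commutator. By Lemma 1, dropping the terms $j>n$ from $H$ changes $W/N$ by a norm that tends to zero as $n\to\infty$, uniformly in $L$. For large $L$, the truncated commutator is the sum of translates of a fixed $G$-invariant local operator. It is therefore a fixed finite linear combination of the $O_j$. Hence $\langle W\rangle_\varphi/N$ has a limit that does not depend on the chosen vectors. In particular, the sequence is single-phase.

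*The variance.* Put $d\nu_L=\omega\,d\mu$. By (5) and the preceding paragraph, the even moments of $\nu_L$ converge and obey uniform factorial bounds. The method of moments, applied to the symmetrized measures, shows that $\nu_L$ converges weakly to a finite measure $\nu$ on $[0,\infty)$. Define

$$\sigma^2(h):=\int\frac{d\nu}\omega\in[0,\infty].$$

This is positive exactly when $\nu$ has positive mass. That mass is $\lim_L\langle[A,[H,A]]\rangle/(2N)$.

At every size for which $(H,A)$ is $K$-regular, (6) gives

$$0\le\sigma_N^2-\int\min\{\delta^{-1},\omega^{-1}\}\,d\nu_L\le K\delta .$$

The integrand is bounded and continuous. So if there are infinitely many such sizes, then $\sigma^2(h)<\infty$ and $\sigma_N^2\to\sigma^2(h)$ along them. By (23) and Fatou's lemma, almost every $h$ has infinitely many $K$-regular sizes for some $K$.

*Part 2.* For almost every $h$ and every integer $K$, Theorem 3 applies along the $K$-regular sizes. Let $\eta_L(h)$ be the error in any one of the asserted limits. Then $\min\{1,|\eta_L|\}$, multiplied by the indicator of $K$-regularity, tends to zero almost surely. Dominated convergence and (23) give

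$$\limsup_L\mathbb P(|\eta_L|>\epsilon)\le C'/K$$

for every $\epsilon>0$. Letting $K\to\infty$ proves part 2.

*Part 3.* Put $Q=\sum_{j<l}[Y_j,Y_l]$ and consider the unitary operator $U(t)=e^{itY_1}\cdots e^{itY_m}e^{t^2Q/2}$. All double commutators of the $Y_j$ have norm $O(N^{-1/2})$. Therefore $U'(t)U(t)^{-1}=i\sum_jY_j+O(N^{-1/2})$ for $0\le t\le1$, and

$$e^{iY_1}\cdots e^{iY_m}=e^{i\sum_jY_j}\,e^{-Q/2}+O(N^{-1/2}).$$

For large $L$, the operator $iNQ$ is the sum of translates of a fixed element of $\mathcal O$. By part 1, $\|(Q-\langle Q\rangle)\Omega\|\to0$ in probability, so we may replace $Q$ by $\langle Q\rangle$. Part 2, applied to $\sum_ja_j$, completes the proof. $\square$

## 6. Summary and future work

We have derived Gaussian statistics of ground states from two thermodynamic conditions. Bounded response holds at most fields for every few-body Hamiltonian. It gives the Chernoff–Hoeffding inequality and allows only Gaussian mixtures as limit laws. If there is also no phase coexistence, the moment generating function is asymptotically Gaussian for every $\tau\to0$. Both conditions are generic in the translation-invariant ensembles of Section 4.2, and neither requires a spectral gap.

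Several questions remain open. The exceptional couplings depend on the system size, so Theorem 4 gives convergence in probability. We do not know whether it holds almost surely along all sizes. Our use of polynomial approximation also gives no rate of convergence.

Theorem 4 perturbs by terms of all ranges. With only finitely many random couplings, Theorems 1 and 2 still apply to the corresponding observables, but we cannot exclude a proper mixture. Doing so would require a Gibbs phase rule for finite-range interactions.

Finally, our theorems concern finite systems at zero temperature. It would be useful to have versions for subregions of an infinite ground state, where the response at small nonzero wave numbers must also be controlled.
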